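# A Short Analysis of the Roots-of-Unity Sketch for Frequency Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly [11] showed that the frequency moment $F_k$, for a fixed integer $k>2$, can be estimated over a stream of insertions and deletions by a hash table of sketches built from random $k^{th}$ roots of unity. If the frequencies are non-negative and at most $n$ of them are non-zero, with $n$ known, the method takes space $\tilde O(n^{1-\frac1{k-1}})$ and update time $\tilde O(1)$ for fixed accuracy $\epsilon$. We give a short, self-contained proof of his theorem for the same estimator. It consists of one orthogonality computation and one convexity argument. It also removes the upper limit on the table size, and lowers the number of independent copies from $6\cdot2^kk^{3k}/\epsilon^2$ to $3(k!)^2/\epsilon^2$.

## 1 Introduction

Consider a stream of updates $(l,v)$, each of which adds an integer $v$, of either sign, to the frequency $f_l$ of an item $l\in[N]=\{0,\ldots,N-1\}$. Frequencies start at zero. We assume throughout that the final frequencies are non-negative and that at most $n$ of them are non-zero, where $n\ge1$ is known. Given an integer $k\ge2$, the task is to estimate $F_k=\sum_l f_l^k$ to within a factor of $1\pm\epsilon$ in one pass. The notation $\tilde O$ hides logarithmic factors and factors that depend only on $k$ and $\epsilon$.

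Alon, Matias and Szegedy [1] introduced the problem. They gave a linear sketch for $F_2$, and a sampling algorithm for $F_k$ that uses space $\tilde O(n^{1-\frac1k})$ on streams without deletions. Coppersmith and Kumar [10] and Ganguly [11] obtained space $\tilde O(n^{1-\frac1{k-1}})$ with deletions allowed. Ganguly's algorithm has update time $\tilde O(1)$ and is very easy to state: multiply each frequency by a random $k^{th}$ root of unity, hash the items into buckets, and add up the $k^{th}$ powers of the bucket sums.

In this paper, we give a simpler proof of the main theorem about this algorithm [11, Theorem 4]. The original proof is the only earlier one that we know of. Ours differs from it in three ways.

1. *One expansion.* The proof in [11] fixes the hash function, treats single buckets and pairs of buckets separately, and then expands again to average over the hash function (Lemmas 5–7 and 10 there). We expand the whole estimator once, over $k$-tuples of items. The constant tuples add up to exactly $F_k$, and the other terms are pairwise equal or orthogonal. Products of different buckets never need separate treatment.
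2. *No case analysis.* In [11], products of moments are bounded through an auxiliary function of their exponents, which is then maximized in four cases (Lemmas 8 and 9 there). We instead scale the frequencies so that $F_k^2$ equals the number $B$ of buckets. Every moment that occurs is then at most $B$, and all the products obey the same bound.
3. *Weaker hypotheses.* We need no upper limit on $B$, fewer copies of the estimator, and only $k$-wise rather than $2k$-wise independence for the assignment of items to buckets.

*Lower bounds and later algorithms.* For $k>2$, one-pass algorithms need space $\Omega(n^{1-2/k})$ [4, 8]. Indyk and Woodruff [13] attained this exponent, and several papers have simplified their result. The methods of [6, 7] find heavy hitters in a hierarchy of subsampled streams. Andoni, Krauthgamer and Onak [3] combine a precision sampling lemma, high-probability estimates of all coordinates, and an estimate of $F_2$. Andoni [2] obtains a constant-factor approximation by scaling with exponential variables, separating large coordinates from small ones, and bounding the noise in every bucket. Woodruff, Xie and Zhou [16] bring that estimator to accuracy $1\pm\epsilon$ by a telescoping bias correction.

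These algorithms have a better space exponent than the one studied here. They use different estimators, and so do not prove the theorem of [11]. As routes to its space bound, they also need more machinery than the proof below, which computes only a mean and a variance.

*Other related work.* The estimator and the use of orthogonality of powers of roots of unity are due to Ganguly [11]. Hash tables of sketches go back to Charikar, Chen and Farach-Colton [9]. For $k=2$, removing the diagonal before computing the variance is the familiar argument of [1] and of Thorup and Zhang [15], and Lemma 1 extends it to all $k$. Grouping terms by set partitions and interpolating between the extreme moments is a standard approach to Rosenthal's inequality [14] for integer exponents; see [5, 12] for sharp bounds of this kind. Lemma 2 applies that idea and is proved in full. Our contribution is the observation that these two devices, with the right scaling, give the entire analysis.

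Section 2 recalls the estimator and states the results. Section 3 contains the proofs, and Section 4 concludes.

## 2 An overview of the method

We first describe the estimator of [11], and then state the two lemmas that lead to the theorem. The integer $k\ge2$ is fixed, and $z^*$ denotes the complex conjugate of $z$.

### 2.1 Random roots of unity

Let $\omega=e^{2\pi\sqrt{-1}/k}$, and let $x$ be uniform on $\{1,\omega,\ldots,\omega^{k-1}\}$. Then

$$x^k=1,\qquad x^*=x^{-1},\qquad \mathbf E\big[x^j\big]=0\quad\text{for integers } j \text{ with } 0<|j|<k. \tag{1}$$

The last identity holds because $\omega x$ has the same distribution as $x$, so that $\mathbf E[x^j]=\omega^j\,\mathbf E[x^j]$, while $\omega^j\ne1$.

### 2.2 The hash table of sketches

Let $\{x_l\}_{l\in[N]}$ be a $2k$-wise independent family of such roots. Independently of it, choose a hash function $\phi:[N]\to[B]$ whose values are uniform and $k$-wise independent. Define

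$$Z_b=\sum_{l:\,\phi(l)=b}f_lx_l\quad(b\in[B]),\qquad Y=\mathrm{Re}\sum_{b\in[B]}Z_b^k .$$

For a tuple $\mathbf l=(l_1,\ldots,l_k)\in[N]^k$, let $d(\mathbf l)$ be the number of distinct items in it. These items all fall into one bucket with probability $B^{1-d(\mathbf l)}$. The variance of $Y$ is controlled by the sum

$$S=\sum_{\mathbf l\in[N]^k}B^{1-d(\mathbf l)}\,f_{l_1}^2\cdots f_{l_k}^2 .$$

**Lemma 1.** $\mathbf E[Y]=F_k$ *and* $\mathbf{Var}[Y]\le k!\,S$.

**Lemma 2.** *Let the $f_l$ be non-negative reals, at most $n$ of them non-zero. If $B\ge n^{1-\frac1{k-1}}$, then $S\le k!\,F_k^2$.*

Let $\bar Y$ be the average of $s_1$ independent copies of $Y$.

**Theorem 3.** *Let $k\ge2$ be an integer, let $\epsilon>0$, and let the frequencies be non-negative with at most $n$ of them non-zero. If $B\ge n^{1-\frac1{k-1}}$ and $s_1\ge3(k!)^2/\epsilon^2$, then*

$$\mathbf{Pr}\big\{|\bar Y-F_k|>\epsilon F_k\big\}\le1/3 .$$

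Theorem 4 of [11] draws the same conclusion for $n^{1-\frac1{k-1}}\le B\le2n^{1-\frac1{k-1}}$ and $s_1=6\cdot2^kk^{3k}/\epsilon^2$. Since $k!\le k^k$, it is a special case of Theorem 3.

*Space and time.* Take $B$ to be the least power of two that the theorem allows, and write $x_l=\omega^{\theta(l)}$ with $\theta:[N]\to[k]$. Each sketch can be stored exactly as $Z_b=\sum_{r\in[k]}C[b,r]\,\omega^r$, with integer counters $C[b,r]$ of logarithmic length. An update $(l,v)$ adds $v$ to $C[\phi(l),\theta(l)]$.

The hash functions come from the usual construction. For a prime $p$, take a random polynomial of degree less than $2k$ over the smallest field of characteristic $p$ with at least $N$ elements. The base-$p$ digit strings of its values are uniform and $2k$-wise independent. We use $\log_2B$ binary digits for $\phi$. For $\theta$ we use one digit for each prime factor of $k$, counted with multiplicity, each from a fresh polynomial. The $s_1$ copies therefore take $\tilde O(n^{1-\frac1{k-1}})$ bits in all, and $\tilde O(1)$ time per update.

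## 3 Analysis

Section 3.1 proves Lemma 1, using only (1) and the independence assumptions. Section 3.2 proves Lemma 2, which is a deterministic inequality, and then the theorem.

### 3.1 Expectation and variance

*Proof (of Lemma 1).* For $\mathbf l\in[N]^k$, let $I_{\mathbf l}$ be the indicator of the event $\phi(l_1)=\cdots=\phi(l_k)$. Multiplying out the $k^{th}$ powers gives

$$\sum_bZ_b^k=\sum_{\mathbf l\in[N]^k}T_{\mathbf l},\qquad\text{where}\quad T_{\mathbf l}=I_{\mathbf l}\prod_{j=1}^kf_{l_j}x_{l_j}.$$

A constant tuple $(l,\ldots,l)$ contributes exactly $f_l^k$. Hence $Y-F_k=\mathrm{Re}\,D$, where $D$ is the sum of $T_{\mathbf l}$ over the non-constant tuples.

In a non-constant tuple, every item occurs fewer than $k$ times. By (1) and independence, each term of $D$ therefore has mean zero, and $\mathbf E[Y]=F_k$.

Now let $\mathbf l$ and $\mathbf m$ be non-constant tuples in which item $i$ occurs $c_i$ and $c_i'$ times, respectively. Then $T_{\mathbf l}T_{\mathbf m}^*$ is a function of $\phi$ multiplied by $\prod_ix_i^{c_i-c_i'}$. This product involves at most $2k$ of the variables, and $|c_i-c_i'|<k$ for all $i$. By (1) and independence, $\mathbf E[T_{\mathbf l}T_{\mathbf m}^*]=0$ unless $\mathbf m$ is a rearrangement of $\mathbf l$, in which case $T_{\mathbf m}=T_{\mathbf l}$. A tuple has at most $k!$ rearrangements, and $\mathbf E[I_{\mathbf l}]=B^{1-d(\mathbf l)}$. Thus

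$$\mathbf{Var}[Y]\le\mathbf E\big[|D|^2\big]\le k!\sum_{\mathbf l\in[N]^k}\mathbf E\big[|T_{\mathbf l}|^2\big]=k!\,S.\qquad\square$$

### 3.2 Bounding the sum $S$

*Proof (of Lemma 2).* We may assume $f\ne0$. Both $S$ and $F_k^2$ are homogeneous of degree $2k$ in $f$, so we may scale $f$ to make $F_k^2=B$. The hypothesis says that $n^{k-2}\le B^{k-1}$, and Hölder's inequality gives $F_2\le n^{1-2/k}F_k^{2/k}$. Therefore

$$F_2^k\le n^{k-2}F_k^2\le B^k\qquad\text{and}\qquad F_{2k}\le F_k^2=B .$$

The function $t\mapsto F_{2t}=\sum_{l:\,f_l>0}f_l^{2t}$ is a sum of exponentials, and hence convex. It is at most $B$ at $t=1$ and at $t=k$, so

$$F_{2t}\le B\qquad\text{for }1\le t\le k. \tag{2}$$

Each tuple partitions the positions $1,\ldots,k$ into blocks, with two positions in the same block exactly when they hold the same item. Fix a partition, with block sizes $t_1,\ldots,t_d$. Its tuples are obtained by choosing a different item for each block. Dropping the requirement that the items differ, and using (2), we see that these tuples contribute to $S$ at most

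$$B^{1-d}\,F_{2t_1}\cdots F_{2t_d}\le B^{1-d}B^d=B=F_k^2 .$$

There are at most $k!$ partitions, since each is the partition into cycles of some permutation. Hence $S\le k!\,F_k^2$. $\square$

*Proof (of Theorem 3).* If $F_k=0$, then $\bar Y=0$. Otherwise, Lemmas 1 and 2 give $\mathbf E[\bar Y]=F_k$ and $\mathbf{Var}[\bar Y]\le(k!)^2F_k^2/s_1$. By Chebyshev's inequality,

$$\mathbf{Pr}\big\{|\bar Y-F_k|>\epsilon F_k\big\}\le\frac{(k!)^2}{s_1\epsilon^2}\le\frac13.\qquad\square$$

## 4 Conclusions

For integer $k\ge2$ and non-negative frequencies supported on at most $n$ items, Ganguly's estimator is unbiased and has variance at most $(k!)^2F_k^2$ once $B\ge n^{1-\frac1{k-1}}$. The proof uses the hypothesis on $B$ in a single place, to obtain $F_2^k\le B^{k-1}F_k^2$. This inequality controls the tuples of $k$ distinct items and accounts for the exponent $1-\frac1{k-1}$. All other patterns of repetition follow from it by convexity.
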